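# The Information Limit of Proportional Odds Annotation Using Longitudinal Encounter Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event times in electronic health records can be annotated by fitting a proportional odds (PO) model to features of each patient's encounters. Follow-up differs between patients, so the model has to describe the event time given records of every length. We ask how informative the records can be if it does. We allow any function of the record as the risk score, and a separate baseline function for each follow-up. When encounters are finite in number and do not occur on fixed dates, the model is correct at all follow-ups only if they carry no information. The proportional hazards model has no such limitation. We then determine the trade-off between information and misspecification. Suppose that risk scores are bounded, that each of $K$ consecutive periods contains an encounter with conditional probability at most $L/K$, where $L\ge1$, and that the model is accurate within $\epsilon$ at the endpoints of the periods. The largest possible reduction in Brier score is of exact order $\min\{1,\ L/K+L/\log(1/\epsilon)\}$. With a single baseline function it is at most $24\epsilon$.

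**Keywords:** electronic health records, landmark model, misspecification, Pick function, point process, proportional odds model.

## 1 Introduction

Clinical events such as cancer recurrence are seldom dated in electronic health records, and their times must be inferred from coded encounters. Liang et al. (2021) proposed the multi-modal automated time annotation (MATA) method for this task. It summarizes the encounters observed up to a patient's follow-up time, including those after the event, by features such as peak times and change points. A proportional odds (PO) model converts the features into a distribution for the event time. The theory for MATA treats the features as known and the model as correct.

The fitted rule, however, is applied to records of all lengths, and a short record is the beginning of a long one. The distribution assigned to the short record should therefore be the average of those assigned to its possible continuations. This raises a question that precedes estimation: with the best possible features, can a PO annotation rule be correct at every follow-up, and if not, how close can it come?

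Consistency of predictions over time was formalized by Jewell and Nielsen (1993) and is a familiar concern in landmark analysis (van Houwelingen, 2007). Several results suggest a positive answer. Zhu et al. (2019) constructed joint distributions under which a linear transformation model holds at all landmarks, conditionally on a covariate vector that need not retain the earlier history. Wang and Louis (2003) found random effects that preserve the logistic link under averaging, as positive stable frailties preserve proportional hazards (Hougaard, 1986). These results do not cover the case in which the whole history is retained and information arrives through finitely many encounters.

In this paper we show that the answer in that case is negative, and we find the sharp order of the information that an approximately correct PO model permits. To our knowledge both results are new.

Our starting point is that a correct PO model forces the risk score to move by a Markov kernel associated with a Pick function. Such kernels were studied, without reference to regression, by Biane (1998), Letac and Malouche (2000) and Franz et al. (2020). The identities we use for their atoms come from the theory of rank one perturbations (Donoghue, 1965). The additional idea is that a patient who may have no further encounter makes it unlikely for other patients' scores to jump close to his or her own. Each informative encounter creates another such patient, and the score scale runs out of room.

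Section 2 sets up the models and Section 3 states the results. Section 4 gives examples that delimit them, and Section 5 discusses their implications. All proofs are in the Appendices.

## 2 Annotation under Variable Follow-up

Let $T>0$ be the event time, $\mathbf U$ the baseline covariates and $C\in(0,\mathcal E]$ the follow-up time.

### 2.1 Models

**Encounter Model.** Each encounter has a time in $(0,\mathcal E]$ and a mark in a standard Borel space, such as a set of codes or a laboratory value. The number of encounters is finite almost surely. The record $H_c$ consists of $\mathbf U$ and the list of encounters up to time $c$. We impose no Poisson or Markov structure. We take $C$ to be independent of $(T,H_{\mathcal E})$, so that the ideal annotation for a patient with $C=c$ is based on
$$F_c(t)=\mathrm{pr}(T\le t\mid H_c).$$

**Event Time Model.** The working model for $F_c(t)$, $0<t\le c$, is
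$$P_c(t)=\frac{\alpha_c(t)\exp(\eta_c)}{1+\alpha_c(t)\exp(\eta_c)}.\tag{1}$$
The score $\eta_c$ is any real-valued measurable function of $H_c$. The baseline $\alpha_c$ is nonrandom, continuous and strictly increasing, with $\alpha_c(0)=0$. Both may depend on $c$ arbitrarily. The MATA rule is the special case in which $\eta_c$ is linear in the extracted features and $\alpha_c$ is free of $c$. We call (1) *correct at $c$* if $F_c(t)=P_c(t)$ almost surely for all $t\le c$.

### 2.2 Evaluation of the Record

Fix $0<t_0\le c_0<c_1\le\mathcal E$. We measure the value of the encounters in $(c_0,c_1]$ by how much they reduce the optimal Brier score for the event status at $t_0$:
$$\Gamma=E\{I(T\le t_0)-F_{c_0}(t_0)\}^2-E\{I(T\le t_0)-F_{c_1}(t_0)\}^2=E\{F_{c_1}(t_0)-F_{c_0}(t_0)\}^2 .$$
This quantity depends only on the true distribution.

## 3 Theoretical Results

Let $c_0=u_0<\dots<u_K=c_1$ be equally spaced. Each result below uses some of the following conditions, in which inequalities hold almost surely.

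- **(C1)** For every fixed $c$, an encounter occurs exactly at $c$ with probability zero.
- **(C2)** $\mathrm{pr}\{\text{an encounter in }(u_{j-1},u_j]\mid H_{u_{j-1}}\}\le L/K$ for $j=1,\dots,K$.
- **(C3)** $\kappa\le P_{u_j}(t_0)\le1-\kappa$ for $j=0,\dots,K$.
- **(C4)** $|F_{u_j}(t)-P_{u_j}(t)|\le\epsilon$ for $0<t\le t_0$ and $j=0,\dots,K$.

Condition C1 holds for any process with an intensity, including the doubly stochastic Poisson processes of Liang et al. (2021). Condition C2 holds for every $K$ if the total encounter intensity, given the past record, is at most $L/(c_1-c_0)$. Condition C3 says that the scores are bounded, and C4 defines the misspecification.

**Theorem 1.** *Assume C1. Let $0\le c_0<c_1\le\mathcal E$, let $\mathcal D$ be a dense subset of $[c_0,c_1]$ containing both endpoints, and let $J$ be an open interval. Suppose that for each $c\in\mathcal D$ the function $F_c$ has the form (1) on $J$, with $\alpha_c$ positive, continuous and strictly increasing there. Then $F_{c_1}(t)=F_{c_0}(t)$ almost surely for every $t\in J$.*

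Neither the intensity nor the scores need to be bounded. The theorem applies both to annotation and to landmark prediction.

**Corollary 1.** *Assume C1.*

*(i) If (1) is correct at a dense set of $c\in(0,\mathcal E]$, then $F_c(t)=\mathrm{pr}(T\le t\mid\mathbf U)$ for every such $c$ and all $t\le c$.*

*(ii) Suppose that for every $c\in[0,\mathcal E)$ the prediction $\mathrm{pr}(T\le t\mid H_c,T>c)$ has the form (1) for $c\le t<\mathcal E$, with $\alpha_c$ continuous, strictly increasing and $\alpha_c(c)=0$. Then each of these predictions depends on $H_c$ only through $\mathbf U$.*

Thus, if $C$ has a positive density on $(0,\mathcal E)$, no choice of features makes a PO annotation both correct and responsive to the encounters.

Our main result shows how much is recovered by requiring the model to hold only approximately, or only at finitely many follow-ups. Let $\Gamma^*(K,L,\epsilon)$ be the supremum of $\Gamma$ over all distributions and working models satisfying C2–C4.

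**Theorem 2.** *Fix $\kappa\in(0,1/8]$. For all $K\ge1$, $L\ge1$ and $0\le\epsilon\le1/2$,*
$$\Gamma^*(K,L,\epsilon)\asymp\min\left\{1,\ \frac LK+\frac{L}{\log(1/\epsilon)}\right\},$$
*where the ratio of the two sides lies between positive constants depending only on $\kappa$, and $1/\log(1/0)=0$.*

When $\epsilon=0$, all $K$ periods together are worth, up to a constant, no more than a single period can be. When the intensity is at most $L/(c_1-c_0)$ and C3–C4 hold at every follow-up, letting $K\to\infty$ gives $\Gamma\lesssim L/\log(1/\epsilon)$. The construction in Appendix D attains this order, up to the cap at a constant, and is accurate at all follow-ups simultaneously. A fixed gain with accuracy $\epsilon$ therefore requires an encounter rate of order $\log(1/\epsilon)$.

This logarithmic cost is available only if the baseline changes with the follow-up.

**Proposition 1.** *If $\alpha_{c_0}=\alpha_{c_1}$ and the inequality in C4 holds at $c_0$ and $c_1$, then $\Gamma\le24\epsilon$.*

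## 4 Examples

**Proportional Hazards.** The obstruction does not apply to all transformation models. Let $\Lambda$ be standard exponential. Given $\Lambda$, let the encounters be Poisson with rate $\Lambda$, and let $T$ be independently exponential with rate $\Lambda$. With $N_c$ the number of encounters up to $c$, conjugacy gives
$$\mathrm{pr}(T>t\mid H_c)=\{1+t/(1+c)\}^{-(1+N_c)} .$$
This is an exact proportional hazards model at every follow-up, and every encounter is informative.

**Necessity of the Assumptions.** Theorem 1 fails if any of three assumptions is removed.

1. *No fixed dates.* Suppose that all patients take one binary test on a common date, and that the two outcome groups have proportional odds. Then (1) holds after the test. It also holds before the test, when there is only one group.
2. *Finite scores.* Suppose that only patients with $T=\infty$ have encounters. Then (1) holds if $\eta_c=-\infty$ is allowed after an encounter.
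3. *Finitely many encounters.* The logistic law is self-decomposable and has no Gaussian component. A standard logistic $\log T$ can therefore be written as $\int_0^\infty e^{-s}dY_s$ for a pure jump Lévy process $Y$ (Wolfe, 1982). Given $Y$ on $[0,c]$, model (1) holds with $\alpha_c(t)=t^{\exp(c)}$.

## 5 Discussion

For a PO annotation with a single baseline, the misspecification is at least proportional to the information in the later encounters. Letting the baseline depend on follow-up, for example through a tensor product spline in $(t,c)$, lowers the unavoidable error to one that is exponentially small in the encounter rate. It cannot remove the error. The choice between proportional odds and proportional hazards thus determines whether an exact informative model exists at all.

These results concern the distribution of $T$ given the observed record. They do not contradict a PO model given latent intensities, and they do not prevent a fitted rule from ranking patients well or being calibrated given its own score. Condition C4 is uniform over records, and we have not tracked numerical constants in Theorem 2. Which other links admit informative exact models remains open.

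## Appendices

Appendix A describes one step of follow-up. Appendix B treats exact models. Appendix C proves the upper bounds, and Appendix D gives the matching constructions.

## Appendix A: One Step of Follow-up

Take any grid $u_0<\dots<u_K$, and put $\pi_j=P_{u_j}(t_0)$ and $h(x)=x(1-x)$. For $t<t_0$, model (1) can be rewritten as
$$P_{u_j}(t)=\pi_j-\frac{h(\pi_j)}{z_j(t)-\pi_j},\qquad z_j(t)=\frac{\alpha_{u_j}(t_0)}{\alpha_{u_j}(t_0)-\alpha_{u_j}(t)}>1.\tag{A.1}$$

Call a value $H$ of $H_{u_j}$ a *history at level $j$*, and fix regular transition kernels between levels. Working backward from level $K$, discard null sets of histories so that all almost sure relations used below hold everywhere and each kernel is carried by the remaining histories. By continuity, only $t_0$ and rational $t$ need to be considered in doing so.

Let $q_j(H)$ be the conditional probability of no encounter in step $j$, that is, in $(u_{j-1},u_j]$. If $q_j(H)>0$, the unchanged list $H$ is also a history at level $j$. We then call $(y,x)=(\pi_{j-1}(H),\pi_j(H))$ its *quiet pair*.

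For $H$ at level $j-1$ with $y=\pi_{j-1}(H)$, define
$$\mu_H(d\xi)=\frac{h(\xi)}{h(y)}\,\mathrm{pr}(\pi_j\in d\xi\mid H),\qquad G_H(z)=\int\frac{\mu_H(d\xi)}{z-\xi},\qquad w_H(z)=y+\frac1{G_H(z)} .$$
Write $|\cdot|$ for total mass and $m_H=|\mu_H|$. The following facts are classical.

**Lemma A1.** *There are a real number $b_H$ and a measure $\rho_H$ on the convex hull of $\operatorname{supp}\mu_H$ such that, off this hull,*
$$w_H(z)=\frac z{m_H}-b_H+\int\frac{\rho_H(d\xi)}{\xi-z},\qquad |\rho_H|=\frac1{m_H^2}\min_a\int(\xi-a)^2\mu_H(d\xi).\tag{A.2}$$
*If $\mu_H\{x\}=1/d>0$, then $w_H(x+iv)=y+idv+o(v)$ as $v\downarrow0$, and*
$$\int\frac{\rho_H(d\xi)}{(\xi-x)^2}=d-\frac1{m_H},\qquad y=\frac x{m_H}-b_H+\int\frac{\rho_H(d\xi)}{\xi-x}.\tag{A.3}$$

*Proof.* The function $1/G_H$ maps the upper half-plane into itself. It is analytic off the hull and real on the rest of the real line. Nevanlinna's representation and Stieltjes inversion (Akhiezer, 1965, Chapter 3) give the form of $w_H$. Expansion at infinity identifies the slope and the mass.

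Dominated convergence gives $ivG_H(x+iv)\to1/d$, which is the stated expansion. Monotone convergence in $\operatorname{Im}w_H(x+iv)/v$ gives the first identity in (A.3), and dominated convergence then gives the second. ∎

## Appendix B: Exact Models

In this appendix, fix $t_0\in J$ and take grid points in $\mathcal D$. Then $\pi_j=F_{u_j}(t_0)$ is a martingale.

**Lemma A2.** *In step $j$, the mass $m_H=m_j\le1$ is the same for all $H$, and $\mathrm{var}(\pi_j\mid H)=(1-m_j)h(y)$. Let $H^*$ have quiet pair $(y^*,x^*)$, and put $d^*=1/\mu_{H^*}\{x^*\}\ge1$. Then, for every $H$ and $R>0$,*
$$\int_{|\xi-x^*|\le R}\{(\xi-y)-(x^*-y^*)\}^2\mu_H(d\xi)\le R^2(d^*-1),\tag{A.4}$$
$$(x^*-y^*)^2\le\{1/q_j(H^*)-1\}(1-m_j).\tag{A.5}$$
*If $H$ has quiet pair $(y,x)$ and $d=1/\mu_H\{x\}$, then*
$$|y-y^*|\le(dd^*)^{1/2}|x-x^*|.\tag{A.6}$$

*Proof.* The tower property and (A.1) give $w_H\{z_j(t)\}=z_{j-1}(t)$ for $t<t_0$ in $J$. All the $w_H$ thus agree on an interval, and hence on $\mathbb C\setminus[0,1]$. In particular their slopes agree. The variance formula follows from $\mathrm{var}(\pi_j\mid H)=h(y)-E\{h(\pi_j)\mid H\}$.

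Suppose that $y\ne y^*$. By Lemma A1,
$$G_H(x^*+iv)=\{y^*-y+id^*v+o(v)\}^{-1}.$$
Put $V(\xi)=(y-y^*)/(\xi-x^*)$. Letting $v\downarrow0$ in $-\operatorname{Im}G_H(x^*+iv)/v$, and then in $G_H(x^*+iv)$, gives
$$\int V^2d\mu_H=d^*,\qquad\int V\,d\mu_H=1.$$
Hence $\int(V-1)^2d\mu_H\le d^*-1$. The integrand in (A.4) equals $(V-1)^2(\xi-x^*)^2$, which proves (A.4). The bound $V(x)^2/d\le d^*$ proves (A.6).

If $y=y^*$, then $\mu_H=\mu_{H^*}$ and (A.6) is trivial. The left side of (A.4) is at most $R^2(1-1/d^*)\le R^2(d^*-1)$.

Finally, given $H^*$, the covariance between $\pi_j$ and the indicator of no encounter is $q_j(H^*)(x^*-y^*)$. The Cauchy–Schwarz inequality gives (A.5). ∎

### Proof of Theorem 1

On the event of no encounter in $(c,c']$, the variable $F_{c'}(t)$ is a function of $H_c$. Using this function as a predictor of $F_{c'}(t)$ shows that
$$E\{F_{c'}(t)-F_c(t)\}^2\le\mathrm{pr}\{\text{an encounter in }(c,c']\}.\tag{A.7}$$
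The right side tends to zero uniformly as $c'-c\to0$. Otherwise compactness and the finiteness of the record would produce a date violating C1.

Fix $c^*\in\mathcal D$ with $c^*>c_0$, and take grids in $\mathcal D$ from $u_0=c_0$ to $u_K=c^*$ with mesh tending to zero. Since $Eh(\pi_{j-1})\ge Eh\{F_{c^*}(t_0)\}>0$, Lemma A2 and (A.7) give
$$\gamma:=\max_j(1-m_j)\to0.$$

*Step 1: histories that can remain quiet.* Fix $A>1$. For $H$ at level $j$, let $Q_j(H)$ be the conditional probability of no encounter in $(u_j,c^*]$. Call $H$ *good* if $Q_j(H)\ge1/A$ and $h\{\pi_K(H)\}\ge1/A$. It is then good at all later levels.

For a good history, write $x_l=\pi_l(H)$ and let $d_l$ be its reciprocal atom in step $l$. Since $d_l\le h(x_{l-1})/\{q_lh(x_l)\}$, we have $\prod_{l>j}d_l\le A^2$. Consequently
$$\sum_{l>j}(d_l-1)\le A^2,\qquad\sum_{l>j}(1/q_l-1)\le A.\tag{A.8}$$
Iterating (A.6), any two good histories at level $j$ satisfy
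$$|x_j-x'_j|\le A^2|x_K-x'_K|.\tag{A.9}$$

*Step 2: increments into good histories vanish.* Put
$$Z=\sum_{j=1}^Kh(\pi_j)(\pi_j-\pi_{j-1})^2\,I(H_{u_j}\text{ is good}).$$
Split $(0,1)$ into $M$ cells of equal length, and classify good histories by the cell containing $x_K$. For a cell that occurs, let $j_0$ be the first level at which it occurs. Choose one such history $H^*$ at that level, with path $x^*_l$.

The cell contributes nothing to $EZ$ before step $j_0$, and at most $\gamma$ in step $j_0$. For $j>j_0$, (A.9) confines its histories to $|\pi_j-x_j^*|\le A^2/M$. By (A.4) and (A.5), its contribution in step $j$ is then at most
$$(A^2/M)^2(d_j^*-1)+\{1/q_j(H^*)-1\}\gamma .$$
Summing over steps by (A.8), and then over cells,
$$EZ\le A^6/M+M(A+1)\gamma .$$
As $M$ is arbitrary, $EZ\to0$.

*Step 3: histories from the last encounter onward are good.* Let $N$ count the encounters in $(c_0,c^*]$, and let $\sigma$ be the time of the last one, with $\sigma=c_0$ if $N=0$. Let $j^*$ be the first index with $u_{j^*}\ge\sigma$.

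The event $\{j^*=j\}$ requires no encounter in $(u_j,c^*]$ and, when $j\ge1$, an encounter in step $j$. Conditioning on $H_{u_j}$ and summing over $j$ gives, for any integer $k$,
$$\mathrm{pr}(Q_{j^*}<1/A,\ N\le k)\le(k+1)/A.$$
Also $h(\pi_K)>0$, and this variable does not depend on the grid. Hence all $H_{u_j}$ with $j\ge j^*$ are good, with probability tending to one as $A\to\infty$, uniformly over grids.

Optional stopping for the supermartingale $h(\pi_j)$ gives
$$\mathrm{pr}\{\min_jh(\pi_j)<a^2,\ h(\pi_K)>a\}\le a .$$
So the weights in $Z$ are bounded away from zero in probability. Step 2 now yields
$$\sum_{j\ge\max(j^*,1)}(\pi_j-\pi_{j-1})^2\to0\quad\text{in probability.}\tag{A.10}$$

*Step 4: conclusion.* By (A.7), the martingale $c\mapsto F_c(t_0)$ has a càdlàg version. Its sums of squared increments converge uniformly in probability to its quadratic variation (Protter, 2005, Theorem II.22). By (A.10), the quadratic variation almost surely puts no mass on $[\sigma,c^*]\cap(c_0,c^*]$.

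Let $c^*$ range over a countable dense subset of $\mathcal D$ containing $c_1$. Because the record is finite, these intervals cover $(c_0,c_1]$. The quadratic variation therefore vanishes there, and $F_{c_1}(t_0)=F_{c_0}(t_0)$. ∎

### Proof of Corollary 1

(i) Let the model be correct at $c_0<c$. Theorem 1 with $J=(0,c_0)$ shows that $\eta_c-\eta_{c_0}$ is almost surely constant. For every $t\le c$, the variable $F_c(t)$ is then a function of $H_{c_0}$, so it equals $F_{c_0}(t)$. Let $c_0\downarrow0$ and use (A.7).

(ii) Fix $c_1\in(0,\mathcal E)$. For $c\le c_1<t$, the odds of $T\le t$ given $H_c$ and $T>c_1$ are
$$\{\alpha_c(t)-\alpha_c(c_1)\}\,\frac{\exp(\eta_c)}{1+\alpha_c(c_1)\exp(\eta_c)} .$$
Apply Theorem 1 under $\mathrm{pr}(\cdot\mid T>c_1)$, with $c_0=0$ and $J=(c_1,\mathcal E)$. ∎

## Appendix C: Upper Bounds on the Information

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$. Let $A_0$ be a large constant, chosen in Lemma A4, and put
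$$n=\min\{K,\lfloor\log(1/\epsilon)/A_0\rfloor\}.$$
If $n=0$, the upper bound in Theorem 2 is trivial. Otherwise merge the steps in blocks of $\lceil K/n\rceil$. This leaves at most $n$ steps, each with conditional encounter probability at most $p=2L/n$. Set $r=1/n$, so that $r\le p$ and $\epsilon\le e^{-A_0n}$.

Since $\Gamma\le1/4$, it suffices to prove $\Gamma\lesssim p$ when $p$ is below a small constant.

Let $S_j$ consist of $0$, $1$ and the values of $\pi_j$ at all histories of level $j$. The next three lemmas concern a fixed step $j$. We count $(0,0)$ and $(1,1)$ as additional quiet pairs, attached to an arbitrary history.

**Lemma A3.** *Every quiet pair $(y,x)$, with its history $H$, satisfies*
$$\int\frac{\rho_H(d\xi)}{(\xi-x)^2}\lesssim p,\qquad y=\frac x{m_H}-b_H+\int\frac{\rho_H(d\xi)}{\xi-x}+O(\epsilon),\tag{A.11}$$
$$\operatorname{dist}(\xi,S_j)\le|\xi-x|/6\quad\text{for }\xi\in\operatorname{supp}\rho_H.\tag{A.12}$$
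*Moreover, $1\lesssim m_H\le1+O(\epsilon)$.*

*Proof.* By C4, $|E(\pi_j\mid H)-\pi_{j-1}(H)|\le2\epsilon$. Condition C3 and Jensen's inequality give the bounds on $m_H$.

For an actual quiet pair, split $\mu_H=a\delta_x+\nu$ according to whether an encounter occurs. Then $a\gtrsim1$ and $|\nu|\lesssim p$, so (A.11) follows from (A.3). Next,
$$\frac1{G_H(z)}=\frac{z-x}{a+(z-x)\int(z-s)^{-1}\nu(ds)} .$$
This function is analytic, and real on the real line, near any $\xi$ with $\operatorname{dist}(\xi,\operatorname{supp}\nu)>|\xi-x||\nu|/a$. Since $\operatorname{supp}\nu\subset\overline{S_j}$, we obtain $\operatorname{dist}(\xi,S_j)\lesssim p|\xi-x|$ on $\operatorname{supp}\rho_H$. This gives (A.12) for small $p$.

For the two additional pairs, $|\xi-x|\ge\kappa$ on $\operatorname{supp}\rho_H$. The bounds $|\rho_H|\lesssim p$ and $\operatorname{dist}(\xi,S_j)\lesssim p$ just proved give the two inequalities. Finally,
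$$G_H(0)=-\frac{E(1-\pi_j\mid H)}{h(\pi_{j-1})},\qquad G_H(1)=\frac{E(\pi_j\mid H)}{h(\pi_{j-1})},$$
so $w_H(0)=O(\epsilon)$ and $w_H(1)=1+O(\epsilon)$. ∎

In an exact model all histories share one measure $\rho_H$. The next lemma recovers this property at resolution $r$. Call a Lipschitz function $\varphi$ *admissible* if $|\varphi(v)|\lesssim(|v|+r)^{-1}$ and $|\varphi'(v)|\lesssim(|v|+r)^{-2}$.

**Lemma A4.** *There are numbers $m,b$ and a function $\varrho\ge0$ on $[0,1]$ such that, for every $H$,*
$$|m_H^{-1}-m^{-1}|+|b_H-b|\le r^3,\qquad\mathrm{var}(\pi_j\mid H)\lesssim\int_0^1\varrho+r^3 .$$
*For every quiet pair $(y,x)$ with history $H$ and every admissible $\varphi$,*
$$\int_0^1\varphi(u-x)\varrho(u)\,du=\int\varphi(\xi-x)\rho_H(d\xi)+O(pr).\tag{A.13}$$

*Proof.* By C4 and (A.1),
$$\left|G_H\{z_j(t)\}-\{z_{j-1}(t)-\pi_{j-1}(H)\}^{-1}\right|\lesssim\epsilon .$$
The range of $z_j$ is $(1,\infty)$, and $G_H\gtrsim1$ on $[2,3]$. Hence $|w_H-w_{H'}|\lesssim\epsilon$ on $[2,3]$ for any two histories. Also $|w_H|\lesssim1$ on the annulus $3/2\le|z|\le4$. The two-constants theorem (Ransford, 1995, Theorem 4.3.7), applied to this annulus slit along $[2,3]$, gives an absolute constant $\vartheta\in(0,1]$ with
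$$|w_H-w_{H'}|\lesssim\epsilon^{\vartheta}\quad\text{on }|z|=2.\tag{A.14}$$

Let $k\in\{n,n+1\}$ be odd, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Let $\Psi$ be the polynomial proportional to $\{\mathcal T_k(v)/v\}^4$ with integral one on $[-1,1]$. There $|\mathcal T_k(v)|\le\min(1,k|v|)$, and $|\mathcal T_k(v)|\ge2k|v|/\pi$ when $|v|\le1/k$. Thus
$$0\le\Psi(v)\lesssim r^3(|v|+r)^{-4}\quad\text{on }[-1,1].$$
For complex $v$ with $1\le|v|\le3$, we have $|\Psi(v)|\lesssim7^{4k}$. Define, for $u\in[0,1]$,
$$\varrho_H(u)=\int\Psi(u-\xi)\rho_H(d\xi)=-\frac1{2\pi i}\oint_{|z|=2}\Psi(u-z)w_H(z)\,dz .$$

Take $(m,b,\varrho)$ to be $(m_H,b_H,\varrho_H)$ for one fixed history. The numbers $1/m_H$ and $-b_H$ are Laurent coefficients of $w_H$. By (A.14), we can choose $A_0$ so that the first assertion holds, $|\varrho_H-\varrho|\le r^3$ and $\epsilon\le r^3$. By C3 and (A.2),
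$$\mathrm{var}(\pi_j\mid H)\lesssim|\rho_H|\le2\int_0^1\varrho_H,$$
which proves the second assertion.

For (A.13), fix $\xi\in[\kappa,1-\kappa]$ and put $v=\xi-x$. Split the range of integration at $|u-\xi|=\kappa(|v|+r)/2$. On the inner part, use the bound on $\varphi'$ and $\int_{-1}^1|s|\Psi(s)ds\lesssim r$. The outer part has $\Psi$-mass $O\{r^3(|v|+r)^{-3}\}$, and $|\varphi|\lesssim1/r$. Therefore
$$\left|\int_0^1\varphi(u-x)\Psi(u-\xi)\,du-\varphi(v)\right|\lesssim\frac r{(|v|+r)^2}.$$
Integrate against $\rho_H$ and apply (A.11). Replacing $\varrho_H$ by $\varrho$ costs $O(r^2)=O(pr)$. ∎

**Lemma A5.** *Let $(y_1,x_1)$ and $(y_2,x_2)$ be quiet pairs with $g=x_2-x_1\ge0$, and put*
$$\ell=\sup\{\operatorname{dist}(s,\{x_1,x_2\}):s\in S_j\cap[x_1,x_2]\}\le g/2 .$$
*Then*
$$\int_{x_1}^{x_2}\varrho\lesssim p(\ell+r)(g+r),\qquad y_2-y_1\ge g-O\{p(\ell+r)\}.\tag{A.15}$$

*Proof.* We first show that
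$$\int_{[x_1-r,\,x_2+r]\cap[0,1]}\frac{\varrho(u)\,du}{\operatorname{dist}(u,\{x_1,x_2\})+r}\lesssim p(\ell+r).\tag{A.16}$$
Let $\chi$ equal one on $[-r,g/2]$, vanish outside $[-2r,3g/4+r]$, and be linear in between. Then $\varphi(v)=\chi(v)/(|v|+r)$ is admissible.

Let $H_1$ be the history of the first pair. Take $\xi\in\operatorname{supp}\rho_{H_1}$ with $v=\xi-x_1\in(8r,3g/4+r]$. By (A.12), some $s\in\overline{S_j}$ satisfies
$$s-x_1\ge5v/6,\qquad x_2-s\ge g-7v/6\ge v/6-4r/3>0 .$$
Hence $v\le6\ell+8r$. So $|v|\le6\ell+8r$ wherever $\varphi(v)\neq0$ on this support, and (A.11) gives
$$\int\varphi(\xi-x_1)\rho_{H_1}(d\xi)\lesssim p(\ell+r).$$
By (A.13), this bounds the left half of the integral in (A.16). The right half is symmetric. The first inequality in (A.15) follows at once.

For the second, use the admissible function $\varphi_0(v)=v/\max(v^2,r^2)$, which satisfies $|\varphi_0(v)-1/v|\le r/v^2$. By (A.11) and Lemma A4,
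$$y_2-y_1=\frac gm+\int_0^1\{\varphi_0(u-x_2)-\varphi_0(u-x_1)\}\varrho(u)\,du+O(pr).$$
The integrand is nonnegative outside $[x_1-r,x_2+r]$, and (A.16) bounds the contribution from inside. Finally, $g/m\ge g-O(\epsilon)$. ∎

### Proof of the Upper Bound in Theorem 2

Let $\Phi_j\in[0,1]$ be the infimum of the sum of squared gaps over finite increasing chains from $0$ to $1$ in $S_j$. We show that the information in step $j$ is paid for by a decrease in $\Phi_j$.

Take a chain in $S_{j-1}$ within $r$ of the infimum. Moving from left to right, delete every point closer than $r$ to the last point kept. The endpoint $1$ survives because $r<\kappa$. Each new gap exceeds its last constituent old gap by less than $r$. The resulting chain $0=y_0<\dots<y_M=1$ therefore has gaps at least $r$, and
$$\sum_l(y_l-y_{l-1})^2\le\Phi_{j-1}+3r .$$

Choose a quiet pair $(y_l,x_l)$ for each point. The $x_l$ are strictly increasing: if $x_l\le x_{l-1}$, then (A.15) would give $y_{l-1}-y_l\ge-O(pr)>-r$. Let $g_l$ and $\ell_l$ be the quantities of Lemma A5 for $[x_{l-1},x_l]$. By (A.15),
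$$g_l^2-(y_l-y_{l-1})^2\le2g_l\{g_l-(y_l-y_{l-1})\}\lesssim pg_l(\ell_l+r).$$

Inserting a point at distance $\ell_l$ from the nearer endpoint lowers the sum of squared gaps by $2\ell_l(g_l-\ell_l)\ge\ell_lg_l$. Points of $S_j$ achieve this reduction in the limit. Hence
$$\Phi_j\le\Phi_{j-1}+O(r)-\{1-O(p)\}\sum_l\ell_lg_l .$$
For small $p$, this gives $\sum_l\ell_lg_l\le2(\Phi_{j-1}-\Phi_j)+O(r)$.

Now sum the first inequality of (A.15) over the $M\le1/r$ gaps and apply Lemma A4. Uniformly in $H$,
$$\mathrm{var}(\pi_j\mid H)\lesssim p\Big(\sum_l\ell_lg_l+r\Big)\le p\{2(\Phi_{j-1}-\Phi_j)+O(r)\}.$$
There are at most $1/r$ steps. By orthogonality of martingale increments and C4,
$$\Gamma\le\sum_j\left[2E\{\mathrm{var}(\pi_j\mid H_{u_{j-1}})\}+2\epsilon^2\right]\lesssim p .\qquad∎$$

### Proof of Proposition 1

Choose $t$ with $\alpha_{c_0}(t)=\alpha_{c_0}(t_0)/2$. At both follow-ups, $P_c(t)=f\{P_c(t_0)\}$ with $f(x)=x/(2-x)$. On $[0,1]$ we have $|f'|\le2$ and $f''\ge1/2$. The first bound gives $|F_c(t)-f\{F_c(t_0)\}|\le3\epsilon$. Since $EF_c(t)$ does not depend on $c$, the second bound and the martingale property give
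$$\Gamma/4\le Ef\{F_{c_1}(t_0)\}-Ef\{F_{c_0}(t_0)\}\le6\epsilon .\qquad∎$$

## Appendix D: Proof of the Lower Bound in Theorem 2

Both constructions have no baseline covariates and no encounters outside $(c_0,c_1]$. Constants in this appendix are absolute.

### The Term $L/K$

With probability $q=\min(L/K,1/2)$, let one encounter occur uniformly in the first step, and let there be no others. Let the odds of $T\le t$ be $3t/t_0$ if the encounter occurs, and $t/(3t_0)$ otherwise. Model (1) is exact at $u_1,\dots,u_K$. It is also exact at $u_0$, where there is only one history. Conditions C2–C4 hold, and $\Gamma=q(1-q)/4\ge q/8$.

### The Term $L/\log(1/\epsilon)$

We approximate a Markov process of the kind studied by Franz et al. (2020). Its infinite jump measure is replaced by a quadrature rule whose nodes avoid the current state.

*Quadrature rules.* Let $\varpi$ be the law of $(\cos\theta)/4$ when $\theta$ has density $\sin^2\theta/\pi$ on the circle. For $k\ge3$ and $e=0,1$, put
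$$\Theta_e=\{(2l+e)\pi/k:0\le l<k\},\qquad\varpi_e=\frac2k\sum_{\theta\in\Theta_e}\sin^2\theta\;\delta_{(\cos\theta)/4}.$$
An equally spaced $k$-point rule integrates trigonometric polynomials of degree below $k$ exactly. So $\varpi_e$ and $\varpi$ have the same moments up to order $k-3$, and a geometric series gives
$$\left|\int\frac{(\varpi_e-\varpi)(d\xi)}{1+\beta\xi}\right|\lesssim4^{-k},\qquad|\beta|\le1.\tag{A.17}$$

For $x\in[-1,1]$, let $\theta_x$ be the arccosine of $4x$, with $4x$ truncated to $[-1,1]$. The closed sets
$$E_e=\{x:\operatorname{dist}(\theta_x,\Theta_e)\le\pi/(4k)\},\qquad e=0,1,$$
are disjoint. Choose a smooth $\omega:[-1,1]\to[0,1]$ equal to zero on $E_0$ and one on $E_1$. Put $\varpi^x=\omega(x)\varpi_0+\{1-\omega(x)\}\varpi_1$.

The rule $\varpi_e$ receives weight only when $\pm\theta_x$ are at least $\pi/(4k)$ away from $\Theta_e$. Moreover, $|(\cos\theta)/4-x|\ge|\cos\theta-\cos\theta_x|/4$ and
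$$\frac{2\sin\theta}{\cos\theta_x-\cos\theta}=\cot\frac{\theta+\theta_x}2+\cot\frac{\theta-\theta_x}2 .$$
Summing the squares over $\Theta_e$ gives a constant $A_1$ such that
$$\int\frac{\varpi^x(d\xi)}{(\xi-x)^2}\le A_1k\quad\text{for all }x.\tag{A.18}$$

*The encounter process.* Let $X_s$ start at zero and have generator
$$\mathcal Af(x)=(1-x^2)\int\frac{f(\xi)-f(x)-f'(x)(\xi-x)}{(\xi-x)^2}\,\varpi^x(d\xi).$$
The nodes of $\varpi_e$ lie in the interior of $E_e$, so the drift and jump rates are smooth. Thus $X$ is a piecewise deterministic Markov process (Davis, 1984), with total jump rate at most $A_1k$.

Run it for time $S=\min\{1/16,L/(A_1k)\}$, and map $[0,S]$ linearly onto $[c_0,c_1]$. Record each jump as an encounter marked by its landing point. The record determines $X$. Its intensity is at most $L/(c_1-c_0)$, so C2 holds. Jumps land in $[-1/4,1/4]$, and the drift has magnitude at most $4$ when $|x|\ge1/2$. Hence $|X_s|\le3/4$ throughout.

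*The event time.* Put $f_\beta(x)=(x+\beta)/(1+\beta x)$. Direct calculation gives
$$\partial_\beta f_\beta(x)=\frac{1-x^2}{(1+\beta x)^2},\qquad\mathcal Af_\beta(x)=-\partial_\beta f_\beta(x)\,\beta(1-\beta^2)\int\frac{\varpi^x(d\xi)}{1+\beta\xi}.$$
Let $\beta_s(t)$ solve
$$\frac{d\beta_s}{ds}=\beta_s(1-\beta_s^2)\int\frac{\varpi(d\xi)}{1+\beta_s\xi},\qquad\beta_0(t)=\frac{t-t_0}{t+t_0}.$$
The flow is an increasing homeomorphism of $[-1,1]$ that fixes $-1$, $0$ and $1$. At the follow-up $c$ corresponding to $s$, set
$$P_c(t)=\{1+f_{\beta_s(t)}(X_s)\}/2 .$$
This is model (1) with $\alpha_c=(1+\beta_s)/(1-\beta_s)$ and $\exp(\eta_c)=(1+X_s)/(1-X_s)$. Since $P_c(t_0)=(1+X_s)/2\in[1/8,7/8]$, Condition C3 holds.

Given the full record, draw $T$ from $P_{c_1}$. By (A.17), $|(\partial_s+\mathcal A)f_{\beta_s(t)}(X_s)|\lesssim4^{-k}$. Dynkin's formula therefore gives
$$|F_c(t)-P_c(t)|=|E\{P_{c_1}(t)\mid H_c\}-P_c(t)|\lesssim4^{-k}$$
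for all $c\in[c_0,c_1]$ and all $t$. For $\epsilon>0$, a suitable $k\asymp\log(1/\epsilon)$ ensures C4.

Finally, $\mathcal Ax=0$ and $\mathcal Ax^2=1-x^2$, so
$$\Gamma=\frac{EX_S^2}4=\frac{1-e^{-S}}4\gtrsim\min\left\{1,\frac L{\log(1/\epsilon)}\right\}.$$
The better of the two constructions attains the order stated in Theorem 2. ∎
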